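# Sharp Model-Error Bounds for On-Policy Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy corrections (OPC) add residuals from real trajectories to a learned dynamics model. For stochastic policies, the known bound on the resulting error in return is exponential in the horizon, grows with the action dimension, and ignores the accuracy of the model. In this paper, we determine the worst-case error exactly under the original assumptions, which also corrects the published growth rate. We then show that the error scales with the product of policy noise and model error, with a bound that is tight within a factor of five. Our lower bound applies to every transition model that receives its actions from an independent agent and is correct for exogenous disturbances. Coupling simulated and logged actions avoids this barrier: the on-policy error vanishes for all stochastic policies, and the off-policy error is minimax optimal up to a small constant for nearby policies.

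## 1 Introduction

Model-based reinforcement learning replaces interaction with the environment by rollouts of a learned model, whose errors compound over time. Fröhlich et al. (2022) address this with *on-policy corrections* (OPC), which follow a real trajectory and use the model only to predict deviations from it.

Their main theorem bounds the difference between the true and simulated return of the policy that collected the data. The bound is zero for deterministic policies, but exponential in the horizon for stochastic ones. This leaves open how large the error really is, how it depends on model quality, and whether a different correction can avoid it.

**Contributions.** We answer these three questions.

- We prove a dimension-free bound for OPC that accounts for model quality and allows heteroscedastic noise (Theorem 1). Under the original assumptions it is the exact worst case, including the constant.
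- We prove a matching lower bound for a broad class of models that may use any finite number of real trajectories (Theorem 2).
- We give a coupled version of OPC with no on-policy error, and bound its off-policy error, which the original theorem does not cover (Theorem 3). For nearby policies, no estimator improves on this bound by more than a constant (Theorem 4).

**Related Work.** To our knowledge, the theorem of Fröhlich et al. (2022) is the only previous multi-step error bound for OPC with stochastic policies. We use their setting and their idea of tracking the deviation from the reference trajectory. They also bound the one-step error by the minimum of a policy-variance term and a model-error term. Their method extends that of Abbeel et al. (2006) for deterministic systems.

Reusing the noise of a real trajectory, including action noise, is an established idea (Heess et al., 2015; Buesing et al., 2019). We do not claim the observation that doing so reproduces the data on-policy. Buesing et al. prove that counterfactual evaluation is unbiased for a correct model. Kim et al. (2026) give conditions under which learned counterfactuals are exact or stable, and Zhu and Yu (2026) use empirical residuals in offline learning. Westenbroek et al. (2023) show how errors in model derivatives are amplified along real trajectories. Our contribution concerns the optimal size of the error in return under a wrong model.

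For uncorrected models, Asadi et al. (2018) and Timor et al. (2026) give Lipschitz bounds on compounding error, and we use the same type of recursion. Lobel and Parr (2024) give a tight bound in total variation. Errors that are products of two discrepancies are familiar from doubly robust evaluation (Jiang and Li, 2016).

## 2 Problem Statement and Background

We consider a Markov decision process with Euclidean state and action spaces, transition kernel $p$, reward $r$, discount $\gamma\in(0,1]$ and horizon $T\ge1$. With $z=(s,a)$, the return of a policy is
$$\eta(\pi)=\mathbb E\sum_{t=0}^T\gamma^t r(z_t).$$
All norms are Euclidean, $W_1$ and $W_2$ are Wasserstein distances, and TV is total variation. Policies have finite second moments at each state, and rewards along true trajectories are integrable.

**Model Choices.** Let $(\hat z_t)$ be a *reference trajectory* of $\pi$ in the true environment, and let $\tilde f$ be the mean of the learned model. OPC starts at $s_0=\hat s_0$ and sets
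$$s_{t+1}=\hat s_{t+1}+\tilde f(z_t)-\tilde f(\hat z_t), \tag{1}$$
where $a_t\sim\pi(\cdot\mid s_t)$ is drawn with fresh randomness. We write $\tilde\eta^{\rm opc}$ for its return, averaged over both trajectories. This is the generalized OPC-model of Fröhlich et al. (2022).

**Assumptions.** The original theorem assumes the following.

- **(A1)** $\tilde f$ is $L_f$-Lipschitz and $r$ is $L_r$-Lipschitz, with $L_f,L_r>0$.
- **(A2)** $W_2(\pi(\cdot\mid s),\pi(\cdot\mid s'))\le L_\pi\|s-s'\|$ for all $s,s'$.
- **(A3)** The covariance of $\pi(\cdot\mid s)$ has trace at most $\sigma^2$ for all $s$.

We add two parameters, $\epsilon\in[0,\infty]$ and $R\in(0,\infty]$. Let $q(\cdot\mid z)$ be the law of the residual $s^+-\tilde f(z)$ when $s^+\sim p(\cdot\mid z)$.

- **(A4)** $W_1(q(\cdot\mid z),q(\cdot\mid z'))\le\epsilon\|z-z'\|$ for all $z,z'$, and $\sup r-\inf r\le R$.

For $\epsilon=R=\infty$, (A4) imposes nothing. For true dynamics $f(z)$ plus noise with a fixed law, we can take $\epsilon=\operatorname{Lip}(f-\tilde f)$. Noise whose law varies with $z$ is also covered. We use the convention $0\cdot\infty=0$ and write
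$$\kappa=\sqrt{1+L_\pi^2},\qquad \lambda=\kappa L_f,\qquad \theta=\epsilon/L_f .$$

**The Known Bound.** Under (A1)–(A3), with action dimension $d_A$, Theorem 1 of Fröhlich et al. (2022) states
$$|\eta(\pi)-\tilde\eta^{\rm opc}|\le\frac{\sigma}{1-\gamma}\,d_A^{1/4}\,C_1C_2^T\sqrt T,\qquad C_1=\sqrt2\lambda L_r,\quad C_2=\sqrt{L_f^2+L_\pi^2}. \tag{2}$$
Its proof drops a factor $L_f^2$ in front of $L_\pi^2$ in the inductive step, and later uses $C_2\ge1$. Section 4 shows that (2) can fail as stated. Repairing these steps gives (2) with $C_2$ replaced by $\max(1,\lambda)$. We call this the *repaired bound*.

## 3 Sharp Bounds for On-Policy Corrections

In this section, we first determine the error of OPC. We then show how a different way of drawing actions removes its on-policy part. All proofs are in Appendix A.

### 3.1 Policy Improvement

For any model return $\tilde\eta$, a step from $\pi$ to $\pi'$ satisfies the decomposition of Fröhlich et al. (2022),
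$$\eta(\pi')-\eta(\pi)\ \ge\ \tilde\eta(\pi')-\tilde\eta(\pi)-\underbrace{|\eta(\pi')-\tilde\eta(\pi')|}_{\text{off-policy error}}-\underbrace{|\eta(\pi)-\tilde\eta(\pi)|}_{\text{on-policy error}}. \tag{3}$$
Section 3.2 treats the last term, and Section 3.3 treats both.

### 3.2 Theoretical Analysis

The on-policy error is governed by two sequences,
$$A_t=\Big(\sum_{k=1}^t\lambda^{2k}\Big)^{1/2},\qquad \tau_t=\sum_{i=0}^{t-1}\min(1,\lambda)^i\le t .$$
The first measures how far action noise moves the simulation from its reference. The second measures for how long model errors accumulate.

**Theorem 1.** *Under (A1)–(A4),*
$$|\eta(\pi)-\tilde\eta^{\rm opc}|\ \le\ \mathcal E:=\sum_{t=1}^T\gamma^t\min\Big\{R,\ \sqrt2\,\sigma L_rA_t\min\Big(1,\frac{2\tau_t\epsilon}{L_f}\Big)\Big\}.$$
*In particular, under (A1)–(A3) alone,*
$$|\eta(\pi)-\tilde\eta^{\rm opc}|\le\sqrt2\,\sigma L_r\sum_{t=1}^T\gamma^tA_t. \tag{4}$$

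Since $\sqrt2L_rA_t\le C_1\sqrt T\max(1,\lambda)^T$, (4) implies the repaired bound without the factor $d_A^{1/4}$. It also implies (2) itself when $L_f\le1\le C_2$. For $\lambda>1$, the exponential rate improves from $\lambda$ to $\max(1,\gamma\lambda)$. For an accurate model, $\mathcal E$ is at most a multiple of $\sigma\epsilon$, so the two sources of error multiply.

The horizon can often be eliminated. Let $\ell\le\lambda$ be the Lipschitz constant of the learned closed loop $F(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}\tilde f(s,a)$.

**Corollary 1.** *Let $\gamma<1$.*

*(a) If (A1)–(A3) hold and $\gamma\ell<1$, then for every $T$,*
$$|\eta(\pi)-\tilde\eta^{\rm opc}|\le\frac{\gamma\,\sigma C_1}{(1-\gamma)(1-\gamma\ell)} .$$

*(b) If $\gamma\lambda>1$, $\epsilon>0$ and $R<\infty$, then $\sup_T\mathcal E=\Theta(\sigma^{\ln(1/\gamma)/\ln\lambda})$ as $\sigma\to0$ with the other parameters fixed.*

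Part (a) covers policies that make the learned closed loop contractive, however large $L_f$ and $L_\pi$ are. An exponent of the type in (b) also appears in the Hölder continuity of value functions (Maran et al., 2023).

We next ask whether another model could do better. A replay buffer has no on-policy bias, but its transitions ignore the actions. We therefore consider models that respond correctly to actions when $\tilde f$ describes their effect exactly.

**Definition 1.** An *action-driven model* is any randomized procedure that is given $\tilde f$, $\pi$ and $B$ independent reference trajectories, but not the reward function. It outputs $s_0$, receives $a_0\sim\pi(\cdot\mid s_0)$ drawn with fresh randomness, outputs $s_1$, and so on.

A system has *exogenous disturbances* if $s_{t+1}=\tilde f(z_t)+w_t$ and $(s_0,w_0,\dots,w_{T-1})$ is independent of the policy's randomness. The model is *$\iota$-faithful* if, on every such system, the law of its trajectory, averaged over the data, is within TV distance $\iota$ of the true law.

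OPC is $0$-faithful, because it replays the logged disturbances against fresh actions. Define
$$m_k=\min(1,k\theta),\qquad \Phi_t=\Big(\sum_{k=1}^t\lambda^{2k}m_k^2\Big)^{1/2},\qquad \underline{\mathcal E}=\sum_{t=1}^T\gamma^t\min\{R,\sqrt2\,\sigma L_r\Phi_t\}.$$

**Theorem 2.** *Fix the parameters in (A1)–(A4), as well as $\gamma,T,B$ and $\nu\in(0,1)$. There are $\tilde f$ and $\pi$, on spaces of dimension $O(T\nu^{-2}\log(2BT/\nu))$, with the following property. For every $\iota$-faithful model, some deterministic environment and reward satisfy (A1)–(A4) and give*
$$|\eta(\pi)-\tilde\eta|\ge(1-\iota-\nu)\,\underline{\mathcal E},$$
*where $\tilde\eta$ is the model's expected return. Moreover, $\underline{\mathcal E}\ge\mathcal E/5$, and $\underline{\mathcal E}=\mathcal E$ if $\epsilon\ge L_f$.*

Hence **the right side of (4) is exactly the supremum of the error of OPC under (A1)–(A3)**, taken over all dimensions. It is also the minimax error among all $0$-faithful models, for every finite $B$. When $\epsilon\ge L_f$, the proof uses faithfulness on only one system, whose disturbances are i.i.d. with mean zero.

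The barrier persists in dimension $O(T)$, independent of $B$. There the error is at least $(\frac12-\iota)\underline{\mathcal E}/(26(BT)^4)$ (Appendix A.2). So if $R=\infty$, $\gamma\lambda>1$, $\sigma\epsilon>0$ and $\iota<\frac12$, keeping the error bounded requires exponentially many reference trajectories.

### 3.3 Coupling Simulated and Logged Actions

Theorem 2 relies on the simulated actions being drawn independently of the logged ones. To evaluate a policy $\pi'$, *coupled OPC* keeps the transition (1) but obtains $a_t$ from $\hat a_t$ in two steps.

1. **Change the policy.** Draw $\bar a_t$ given $\hat a_t$ from a coupling of $\pi(\cdot\mid\hat s_t)$ and $\pi'(\cdot\mid\hat s_t)$ that minimizes both $\mathbb E\|\bar a_t-\hat a_t\|$ and $\Pr(\bar a_t\ne\hat a_t)$. Such a coupling exists by Lemma 5.
2. **Change the state.** Draw $a_t$ given $\bar a_t$ from a $W_2$-optimal coupling of $\pi'(\cdot\mid\hat s_t)$ and $\pi'(\cdot\mid s_t)$.

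Both steps are explicit for Gaussian policies with means $\mu,\mu'$ and a common constant isotropic covariance. In step 1, keep $\hat a_t$ with probability $\min\{1,\pi'(\hat a_t\mid\hat s_t)/\pi(\hat a_t\mid\hat s_t)\}$. Otherwise, reflect it in the hyperplane that bisects $\mu(\hat s_t)$ and $\mu'(\hat s_t)$. This is the maximal reflection coupling (see Bou-Rabee et al., 2020). Every displacement points along $\mu'(\hat s_t)-\mu(\hat s_t)$, so it is also $W_1$-optimal. In step 2, add $\mu'(s_t)-\mu'(\hat s_t)$.

We write $\tilde\eta^{\rm c}(\pi')$ for the resulting return. The policy change is measured only on reference states: let $\alpha$ and $\delta$ satisfy, for all $t<T$,
$$\mathbb E\,\mathrm{TV}\big(\pi(\cdot\mid\hat s_t),\pi'(\cdot\mid\hat s_t)\big)\le\alpha,\qquad \mathbb E\,W_1\big(\pi(\cdot\mid\hat s_t),\pi'(\cdot\mid\hat s_t)\big)\le\delta. \tag{5}$$

**Theorem 3.** *For every policy, environment and learned model, $\tilde\eta^{\rm c}(\pi)=\eta(\pi)$. If (A1), (A4) and (5) hold and $\pi'$ satisfies (A2), then with $\Lambda=\kappa(L_f+\epsilon)$,*
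$$|\eta(\pi')-\tilde\eta^{\rm c}(\pi')|\ \le\ \mathcal C:=\sum_{t=1}^T\gamma^t\sum_{k=1}^t\min\big\{R\alpha,\ L_r\delta(\Lambda^k-\lambda^k)\big\}.$$

No bound on the policy variance is needed, and (3) becomes
$$\eta(\pi')-\eta(\pi)\ge\tilde\eta^{\rm c}(\pi')-\tilde\eta^{\rm c}(\pi)-\mathcal C .$$
Since $\Lambda^k-\lambda^k\le k\kappa\epsilon\Lambda^{k-1}$, the penalty is controlled by the product of policy change and model error. For $\gamma<1$ it is also at most $R\alpha\gamma/(1-\gamma)^2$, however poor or unstable the model is.

**Theorem 4.** *Fix all parameters, with $\epsilon<\infty$, $\delta>0$ and $\alpha\in(0,1)$. There are two instances of Theorem 3 with the same $\tilde f,r,\pi,\pi'$ and the same law of reference trajectories, such that their values of $\eta(\pi')$ differ by at least $(1-\alpha)^{T-1}\mathcal C$. Coupled OPC incurs this entire difference on one of them.*

Every estimator therefore has expected absolute error at least $\frac12(1-\alpha)^{T-1}\mathcal C$ on one of the two instances. This holds even with unlimited on-policy data and a known reward. For $\alpha\le1/T$, coupled OPC is thus minimax optimal within a factor $2e$. For $R=\infty$ we may let $\alpha\to0$ in the construction. Then $\mathcal C$ is the exact worst-case error of coupled OPC, and is within a factor $2$ of the minimax error.

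### 3.4 Discussion

**Finite data.** Suppose $\tilde f$ and the policies are fixed independently of the references. Rollouts along $B$ references are then i.i.d. with mean return $\tilde\eta^{\rm opc}$ or $\tilde\eta^{\rm c}$, so only the usual Monte Carlo error is added.

**Limitations.** We do not determine the exact constant in Theorem 1 for $0<\epsilon<L_f$, or in a fixed dimension. Theorem 2 concerns transition models that do not use the reward. In Theorem 4, $\pi'$ takes actions that $\pi$ never takes; with full overlap and unlimited data, importance weighting would be exact. Coupled OPC needs access to the logging policy, and its couplings may be costly for general policy classes. We have not evaluated it empirically.

## 4 Illustrative Example

A scalar system shows that the rate $\lambda$ occurs with Gaussian policies, and that (2) needs repair. Let the true state always be zero, and let
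$$\pi(\cdot\mid s)=\mathcal N(L_\pi s,\sigma^2),\qquad \tilde f(s,a)=L_f\,\frac{s+L_\pi a}{\kappa},\qquad r(s,a)=L_r|s| .$$
Then (A1)–(A3) hold and $\eta(\pi)=0$. With independent action noises $\xi_t,\hat\xi_t$, the recursion (1) reads
$$s_{t+1}=\lambda s_t+\frac{L_fL_\pi}{\kappa}(\xi_t-\hat\xi_t).$$
So $s_t$ is a centered Gaussian with standard deviation $\sqrt2\sigma L_\pi A_t/\kappa^2$, and
$$|\eta(\pi)-\tilde\eta^{\rm opc}|=c\,\frac{L_\pi}{\kappa^2}\cdot\sqrt2\,\sigma L_r\sum_{t=1}^T\gamma^tA_t ,$$
where $c\approx0.8$ is the mean absolute value of a standard normal variable. This matches (4) up to a factor that depends only on $L_\pi$.

The sum is at least $\max\{\gamma\lambda,(\gamma\lambda)^T\}$. Hence, for $\sigma,L_\pi>0$ and $\gamma<1$, (2) fails for large $T$ whenever $C_2<\max(1,\gamma\lambda)$. For example, $L_f=L_\pi=2$ and $\gamma=0.9$ give $C_2<2.9$ and $\gamma\lambda>4$. Coupled OPC has zero on-policy error on this system.

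## 5 Conclusion

In this paper, we determined the worst-case on-policy error of OPC, exactly under the original assumptions and within a factor of five when model quality is taken into account. No faithful model driven by independent actions does better in the worst case. Coupling the actions removes this error and leaves an off-policy error that is optimal up to a constant for nearby policies.

---

# Supplementary Material

## A Theoretical Analysis

**Notation.** We write $e_t=s_t-\hat s_t$ and $D_t=\|z_t-\hat z_t\|$. The Wasserstein distance between two random variables means the distance between their laws. Supporting facts are collected in Appendix A.5.

### A.1 Proof of Theorem 1

We first bound the deviation from the reference, and then the distance between the two marginal laws.

**Lemma 1 (Deviation from the Reference).** *Under (A1)–(A3),*
$$\mathbb E\|e_t\|^2\le2\sigma^2L_f^2\sum_{k=0}^{t-1}\ell^{2k},\qquad \kappa^2\,\mathbb E\|e_t\|^2\le2\sigma^2A_t^2,\qquad \mathbb E D_t^2\le\frac{2\sigma^2A_{t+1}^2}{\lambda^2}.$$

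*Proof.* Let $\mu(s)$ be the mean of $\pi(\cdot\mid s)$. By (A2), $\mu$ is $L_\pi$-Lipschitz, and by Lemma 4, $\ell\le\lambda$. For each $s$, the covariance of $\tilde f(s,a)$ under the policy has trace at most
$$\mathbb E\|\tilde f(s,a)-\tilde f(s,\mu(s))\|^2\le L_f^2\sigma^2 .$$
Given $(s_t,\hat s_t)$, the two actions are independent, and $e_{t+1}=\tilde f(z_t)-\tilde f(\hat z_t)$. Therefore
$$\mathbb E[\|e_{t+1}\|^2\mid s_t,\hat s_t]\le\|F(s_t)-F(\hat s_t)\|^2+2L_f^2\sigma^2\le\ell^2\|e_t\|^2+2L_f^2\sigma^2 .$$
As $e_0=0$, the first claim follows by induction. The second follows from $\ell\le\lambda$. In the same way,
$$\mathbb E[D_t^2\mid s_t,\hat s_t]\le\|e_t\|^2+\|\mu(s_t)-\mu(\hat s_t)\|^2+2\sigma^2\le\kappa^2\|e_t\|^2+2\sigma^2 .$$
The third claim now follows from $A_{t+1}^2=\lambda^2(1+A_t^2)$. ∎

**Lemma 2 (Distance between Marginal Laws).** *Under (A1)–(A4), $Y_t=W_1(z_t,\hat z_t)$ satisfies*
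$$Y_t\le\sqrt2\,\sigma A_t\min(1,2\theta\tau_t).$$

*Proof.* Both actions have conditional law $\pi$ given their own states. Lemmas 4 and 1 thus give
$$Y_t\le\kappa W_1(s_t,\hat s_t)\le\kappa\,\mathbb E\|e_t\|\le\sqrt2\sigma A_t. \tag{6}$$
This proves the claim for $\epsilon=\infty$, so let $\epsilon<\infty$.

Let $s^+\sim p(\cdot\mid z_t)$ be a true transition from the simulated pair. Given $(z_t,\hat z_t)$, both $s_{t+1}$ and $s^+$ equal $\tilde f(z_t)$ plus a residual. The residual laws are $q(\cdot\mid\hat z_t)$ and $q(\cdot\mid z_t)$, respectively. Hence
$$W_1(s_{t+1},s^+)\le\epsilon\,\mathbb ED_t\le\sqrt2\sigma\epsilon A_{t+1}/\lambda .$$
By (A1) and (A4), the kernel $p$ is $(L_f+\epsilon)$-Lipschitz in $W_1$, so $W_1(s^+,\hat s_{t+1})\le(L_f+\epsilon)Y_t$. Adding these bounds and multiplying by $\kappa$ gives
$$Y_{t+1}\le\lambda Y_t+\theta\lambda Y_t+\sqrt2\sigma\theta A_{t+1}\le\lambda Y_t+2\sqrt2\sigma\theta A_{t+1}.$$
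The last step uses (6) and $\lambda A_t\le A_{t+1}$. Since $Y_0=0$,
$$Y_t\le2\sqrt2\sigma\theta\sum_{i=0}^{t-1}\lambda^iA_{t-i}.$$
Finally, $\lambda^iA_{t-i}\le A_t$ and $A_{t-i}\le A_t$, so the sum is at most $\tau_tA_t$. Together with (6), this proves the claim. ∎

*Proof of Theorem 1.* We have $|\mathbb Er(z_t)-\mathbb Er(\hat z_t)|\le\min(R,L_rY_t)$. Apply Lemma 2 and sum with weights $\gamma^t$. ∎

*Proof of Corollary 1.* For (a), the first bound of Lemma 1 and (6) give $L_rY_t\le\sigma C_1\sum_{k<t}\ell^k$. Sum over $t\ge1$ with weights $\gamma^t$.

For (b), the $t$-th term of $\mathcal E$ is within constant factors of $\gamma^t\min(1,\sigma\lambda^t)$. These terms increase geometrically until $t_0=\ln(1/\sigma)/\ln\lambda$ and decrease geometrically afterwards. Their sum is $\Theta(\gamma^{t_0})$. ∎

### A.2 Proof of Theorem 2

We assume $\sigma,\epsilon>0$, since otherwise the claim is trivial. The construction stores past action noise in a delay line. The environment pairs each stored action with a label given by an unknown function $h$. If $h$ is random, the data look as though the labels were exogenous, so a faithful model attaches wrong labels to new actions.

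**Lemma 3.** *Let $N\ge2$ distinct points in $\mathbb R^n$ have norm at most $\sigma$ and pairwise distances in $[d_-,d_+]$, where $0<d_-\le d_+\le2\sigma$. Put $\omega=d_-/d_+$. There are $\tilde f$ and $\pi$, with state dimension $2nT$ and action dimension $2nT+n$, such that every $\iota$-faithful model has error at least*
$$\Big(1-\iota-\frac{3(BT)^2}{N}\Big)\sum_{t=1}^T\gamma^t\min\{R,L_r\,\omega d_-\Phi_t\} \tag{7}$$
*on some deterministic environment and reward satisfying (A1)–(A4).*

*Proof.* Subtract the mean of the points to obtain $v_1,\dots,v_N$. These satisfy $\|v_i\|\le2\sigma$ and $\frac1N\sum_i\|v_i\|^2\le\sigma^2$. Let $u_i=v_i+o$ for a fixed vector $o$ of norm $4\sigma$, so that $\|u_i\|\ge2\sigma$.

**Model and policy.** A state consists of $T$ blocks in $\mathbb R^n\times\mathbb R^n$, and $s_0=0$. An action is $a=(a^\circ,\xi)\in\mathbb R^{2nT}\times\mathbb R^n$. Define
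$$J(z)=\frac{s+L_\pi a^\circ}{\kappa},\qquad \tilde f(z)=L_f\big((\xi,0),J_1(z),\dots,J_{T-1}(z)\big),$$
where $J_k$ is block $k$ of $J$. By Cauchy–Schwarz, the linear map $z\mapsto(\xi,J(z))$ has norm at most one. So $\tilde f$ is $L_f$-Lipschitz.

The policy plays $a_t=(L_\pi s_t,u_{i_t})$, with $i_t$ independent and uniform on $[N]$. It satisfies (A2) and (A3), and under it $J(z_t)=\kappa s_t$.

**Environments.** Fix $h:[N]\to[N]$. The map $0\mapsto0$, $u_i\mapsto\omega v_{h(i)}$ is $1$-Lipschitz, because $\omega d_+=d_-$ and $\|v_{h(i)}\|\le2\sigma\le\|u_i\|$. Extend it to a $1$-Lipschitz map $H$ on $\mathbb R^n$ by Kirszbraun's theorem.

Let $c_k=L_f\lambda^{k-1}$ and $m_0=0$, and let $x_k(z)$ be the first half of block $k$ of $\tilde f(z)$. Environment $M_h$ has dynamics $\tilde f+g_h$, where block $k$ of $g_h(z)$ is
$$\big(0,\ (m_k-m_{k-1})\,c_k\,H(x_k(z)/c_k)\big).$$
Since $0\le m_k-m_{k-1}\le\theta$, we have
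$$\|g_h(z)-g_h(z')\|\le\theta\|\tilde f(z)-\tilde f(z')\|\le\epsilon\|z-z'\|.$$
Under the policy, $\tilde f$ shifts the blocks and multiplies them by $\lambda$. Induction on $t$ then shows that, with $j_t=h(i_t)$,
$$\text{block }k\text{ of }s_t=\begin{cases}c_k\big(u_{i_{t-k}},\ m_k\omega\,v_{j_{t-k}}\big),&k\le t,\\ 0,&k>t.\end{cases} \tag{8}$$

We compare $M_h$ with a system $M_*$ in which $j_0,\dots,j_{T-1}$ are i.i.d. uniform and independent of the action indices. Block $k$ of its disturbance $w_t$ is $(0,(m_k-m_{k-1})c_k\omega v_{j_{t+1-k}})$ for $k\le t+1$, and zero otherwise. These disturbances are exogenous, and (8) holds in $M_*$ by the same induction. If $\theta\ge1$, only block $1$ is nonzero, so the disturbances are i.i.d. with mean zero.

**Reward.** Define
$$K_h=\prod_{k=1}^T\Big(\{0\}\cup\{\lambda^k(u_i,m_k\omega v_{h(i)}):i\in[N]\}\Big),\qquad r_h(z)=\min\{R,L_r\operatorname{dist}(J(z),K_h)\}.$$
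This reward is nonnegative and satisfies (A1) and (A4). Since $\kappa c_k=\lambda^k$, (8) shows that the true return in $M_h$ is zero.

Now take a trajectory of the form (8) with $j_t\ne h(i_t)$ for all $t<T$. For $k\le t$, block $k$ of $J(z_t)$ has distance

- at least $2\sigma\lambda^k$ from zero,
- at least $\lambda^kd_-$ from each point with $i\ne i_{t-k}$, and
- at least $\lambda^km_k\omega d_-$ from the point with $i=i_{t-k}$.

The last of these bounds is the smallest. As $K_h$ is a product set,
$$r_h(z_t)\ge\min\{R,L_r\omega d_-\Phi_t\}. \tag{9}$$

**Indistinguishability.** Draw $B$ references from $M_*$ and run the model on them. The references contain $BT$ logged pairs $(\hat i,\hat j)$ from times $t<T$. Define $h(\hat i)=\hat j$ at the first occurrence of each logged index $\hat i$, and choose all other values of $h$ independently and uniformly.

Conditionally on the logged action indices, the simulated action indices and the model's internal randomness, $h$ is a uniformly random function. We may therefore use the same indices and randomness to run the model on references from $M_h$. Consider four events.

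1. The $BT$ logged indices are distinct. This fails with probability at most $(BT)^2/(2N)$. When it holds, the two data sets coincide, and so do the two runs.
2. None of the simulated indices $i_0,\dots,i_{T-1}$ is a logged index. This fails with probability at most $BT^2/N$.
3. The run on $M_*$ has the form (8) for some labels $j_t$. By faithfulness, this fails with probability at most $\iota$. When it holds, the run determines these labels, since $m_1>0$.
4. These labels satisfy $j_t\ne h(i_t)$ for all $t<T$. Given the data and the run on $M_*$, the values of $h$ at unlogged indices are uniform. So events 2 and 3 hold while this one fails with probability at most $T/N$.

All four events hold with probability at least $1-\iota-3(BT)^2/N$, and then (9) applies to the run on $M_h$. Rewards are nonnegative, so the model's return averaged over $h$ is at least (7). Some fixed $h$ attains at least this average. ∎

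*Proof of Theorem 2.* Let $N=\lceil6(BT)^2/\nu\rceil$ and $n=\lceil36\nu^{-2}\ln N\rceil$. Draw $N$ independent uniform points from $\{\pm\sigma/\sqrt n\}^n$. By Hoeffding's inequality, a given pair has inner product exceeding $\nu\sigma^2/3$ in absolute value with probability at most $2e^{-n\nu^2/18}\le2/N^2$. By a union bound, some choice of points has no such pair.

For this choice we can take $d_\pm=\sigma\sqrt{2(1\pm\nu/3)}$. Then
$$\omega d_-=\sqrt2\sigma\,\frac{1-\nu/3}{\sqrt{1+\nu/3}}\ge\sqrt2\sigma(1-\nu/2).$$
If $1-\iota-\nu>0$, Lemma 3 gives an error of at least
$$(1-\iota-\nu/2)(1-\nu/2)\,\underline{\mathcal E}\ge(1-\iota-\nu)\,\underline{\mathcal E}.$$
Otherwise there is nothing to prove.

If $\theta\ge1$, then $m_k=1$ for all $k\ge1$ and $2\theta\tau_t\ge1$, so $\underline{\mathcal E}=\mathcal E$. In general, Lemma 6 gives $\underline{\mathcal E}\ge\mathcal E/\sqrt{24}\ge\mathcal E/5$. ∎

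For the statement in dimension $O(T)$, apply Lemma 3 with $n=1$ and $N=6(BT)^2$ equally spaced points in $[-\sigma,\sigma]$. Then $\omega d_-=2\sigma/(N-1)^2\ge\sqrt2\sigma/(26(BT)^4)$.

### A.3 Proof of Theorem 3

If $\pi'=\pi$ and $s_t=\hat s_t$, both couplings leave the action unchanged, and (1) gives $s_{t+1}=\hat s_{t+1}$. By induction, the simulation equals the reference. This proves the first claim.

**A third trajectory.** We construct a true trajectory $(z'_t)$ of $\pi'$ on the same probability space, starting at $s_0'=\hat s_0$. Draw $a'_t$ given $a_t$ from a $W_2$-optimal coupling of $\pi'(\cdot\mid s_t)$ and $\pi'(\cdot\mid s'_t)$. Then draw residuals $(\hat w_t,w_t')$ from a $W_1$-optimal coupling of $q(\cdot\mid\hat z_t)$ and $q(\cdot\mid z'_t)$, and set
$$\hat s_{t+1}=\tilde f(\hat z_t)+\hat w_t,\qquad s_{t+1}=\tilde f(z_t)+\hat w_t,\qquad s'_{t+1}=\tilde f(z'_t)+w'_t .$$
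Each of the three processes has the intended law. Define
$$U_t=\|z_t-z'_t\|,\qquad \zeta_t=\|\bar a_t-\hat a_t\|,\qquad \bar D_t=\|z_t-(\hat s_t,\bar a_t)\|.$$
Then $D_t\le\bar D_t+\zeta_t$ and $U_0=\bar D_0=0$. By (5) and step 1 of the coupling, $\Pr(\zeta_t>0)\le\alpha$ and $\mathbb E\zeta_t\le\delta$ for $t<T$.

**The case $\epsilon=\infty$.** If $\zeta_j=0$ for all $j<t$, the three states agree up to time $t$, and $U_t=0$. So the error at time $t$ is at most $tR\alpha$, and it is zero if $\delta=0$. This is the claimed bound.

**The case $\epsilon<\infty$.** Let $\mathcal F_j$ contain all variables up to and including the actions at time $j$. Lemma 4, (A4) and $\|z'_j-\hat z_j\|\le U_j+D_j$ give
$$\begin{aligned}\mathbb E[\bar D_{j+1}\mid\mathcal F_j]&\le\lambda D_j,\\ \mathbb E[U_{j+1}\mid\mathcal F_j]&\le\kappa\big(L_fU_j+\epsilon(U_j+D_j)\big)=\Lambda U_j+(\Lambda-\lambda)D_j .\end{aligned} \tag{10}$$
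Fix $t\ge1$, write $G_k=\Lambda^k-\lambda^k$, and for $0\le j\le t$ put
$$V_j=\Lambda^{t-j}U_j+G_{t-j}\bar D_j .$$
Then $V_0=0$ and $V_t=U_t$. From (10) and the identity $G_k=\Lambda^{k-1}(\Lambda-\lambda)+\lambda G_{k-1}$, we obtain for $j<t$
$$\mathbb E[V_{j+1}\mid\mathcal F_j]\le\Lambda^{t-j}U_j+G_{t-j}D_j\le V_j+G_{t-j}\zeta_j .$$
The function $\phi(x)=\min(R,L_rx)$ is nondecreasing, concave and subadditive on $[0,\infty)$. Conditional Jensen's inequality therefore gives
$$\mathbb E\phi(V_{j+1})\le\mathbb E\phi(V_j)+\mathbb E\phi(G_{t-j}\zeta_j)\le\mathbb E\phi(V_j)+\min\{R\alpha,L_r\delta G_{t-j}\}.$$
Summing over $j<t$ yields
$$\mathbb E|r(z_t)-r(z_t')|\le\mathbb E\phi(U_t)\le\sum_{k=1}^t\min\{R\alpha,L_r\delta G_k\}.$$
Summing over $t$ with weights $\gamma^t$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $s\in\mathbb R^T$, $s_0=0$ and $a=(a^\circ,\xi)\in\mathbb R^T\times\mathbb R$. As before, set
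$$J(z)=\frac{s+L_\pi a^\circ}{\kappa},\qquad \tilde f(z)=L_f(\xi,J_1(z),\dots,J_{T-1}(z)).$$
Put $x=\delta/\alpha$. Policy $\pi$ plays $(L_\pi s,0)$. Policy $\pi'$ plays $(L_\pi s,x\beta_t)$, where the $\beta_t$ are independent Bernoulli$(\alpha)$ variables. Then (A2) and (5) hold. The reward is
$$r(z)=\min\{R,L_r\operatorname{dist}(J(z),K)\},\qquad K=\prod_{k=1}^T\{0,\lambda^kx\}.$$

The two environments have dynamics $\tilde f$ and $(1+\theta)\tilde f$. Both satisfy (A4), and in both every reference trajectory is identically zero.

Under $\pi'$, coordinate $k\le t$ of $J(z_t)$ equals $\lambda^kx\beta_{t-k}$ in the first environment and $\Lambda^kx\beta_{t-k}$ in the second. The other coordinates are zero. The first environment therefore has return zero.

In the second, consider the event that $\beta_{t-k}$ is the only nonzero variable among $\beta_0,\dots,\beta_{t-1}$. It has probability $\alpha(1-\alpha)^{t-1}$, and on it $r(z_t)=\min\{R,L_rxG_k\}$. These events are disjoint for $k=1,\dots,t$, so
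$$\mathbb Er(z_t)\ge(1-\alpha)^{t-1}\sum_{k=1}^t\min\{R\alpha,L_r\delta G_k\}.$$
The two returns thus differ by at least $(1-\alpha)^{T-1}\mathcal C$. All logged residuals are zero, so coupled OPC simulates the first environment in both cases. ∎

### A.5 Standard Facts and Supporting Lemmas

We use three standard facts.

- For continuous nonnegative costs on Euclidean spaces, optimal couplings exist and can be chosen measurably in the marginals (Villani, 2009, Theorem 4.1 and Corollary 5.22).
- For measures $P,Q$ of equal finite mass with finite first moments, the minimal cost of transport under the distance is $\sup\int\psi\,d(P-Q)$, taken over $1$-Lipschitz $\psi$ (Kantorovich–Rubinstein duality; Villani, 2009, Chapter 5).
- A $1$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a $1$-Lipschitz extension to $\mathbb R^n$ (Kirszbraun, 1934).

The next lemma is a pointwise form of a lemma of Fröhlich et al. (2022).

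**Lemma 4.** *If a policy satisfies (A2), a $W_2$-optimal coupling of its actions at $s$ and $s'$ gives $\mathbb E\|(s,a)-(s',a')\|\le\kappa\|s-s'\|$.*

*Proof.* The second moment is at most $(1+L_\pi^2)\|s-s'\|^2$. Apply Jensen's inequality. ∎

**Lemma 5.** *Probability laws $P,Q$ with finite first moments have a coupling $(X,X')$ with $\Pr(X\ne X')=\mathrm{TV}(P,Q)$ and $\mathbb E\|X-X'\|=W_1(P,Q)$.*

*Proof.* Place the common part $P\wedge Q$ on the diagonal, and couple the two remainders optimally for the distance cost. The remainders are mutually singular and have mass $\mathrm{TV}(P,Q)$. Their difference is $P-Q$, so by duality their transport cost is $W_1(P,Q)$. ∎

**Lemma 6.** *For all $t\ge1$, $\ \sqrt{24}\,\Phi_t\ge A_t\min(1,2\theta\tau_t)$.*

*Proof.* Let $I$ take the value $k\in\{1,\dots,t\}$ with probability $\lambda^{2k}/A_t^2$, and put $Z=\tau_I/\tau_t\in(0,1]$. Since $\tau_k\le k$,
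$$m_I\ge\min(1,\theta\tau_I)\ge\tfrac12Z\min(1,2\theta\tau_t).$$
As $\Phi_t^2=A_t^2\,\mathbb Em_I^2$, it suffices to show $\mathbb EZ^2\ge1/6$.

We claim that $\Pr(Z\le y)\le y(2-y)$ on $[0,1]$. By monotonicity, it is enough to check $y=\tau_k/\tau_t$. If $\lambda\ge1$, then $\Pr(I\le k)\le k/t=y$. If $\lambda<1$, put $X=1-\lambda^t$, so that $1-\lambda^k=yX$. Then
$$\Pr(I\le k)=\frac{1-\lambda^{2k}}{1-\lambda^{2t}}=y\,\frac{2-yX}{2-X}\le y(2-y),$$
because $(2-y)(2-X)-(2-yX)=2(1-X)(1-y)\ge0$. Hence
$$\mathbb EZ^2=\int_0^12y\Pr(Z>y)\,dy\ge\int_0^12y(1-y)^2\,dy=\frac16 .\qquad∎$$
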